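\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\newtheorem{rem}[lem]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\N}{\mathbf N}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\bN}{\overline{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{$\varepsilon$-Nash Equilibria of Nonzero-sum Dynkin Games\\ on Networks in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite horizon Dynkin games on a finite directed network, with a common filtration and payoffs dominated by an integrable random variable. The payoff of a player is settled when she or one of her neighbours first stops, so different players finish at different times. We prove that $\eps$-Nash equilibria in pure stopping times exist whenever the one-period games have pure equilibria for all continuation payoffs. This holds for every network and every filtration, with no condition at infinity. In particular, the existence theorem of Hamad\`ene, Hassani and Morlais, in which nobody gains by joining a stop, extends to a network if and only if that network is kernel-perfect. When the filtration is conditionally atomless, we prove that $\eps$-Nash equilibria in randomized stopping times exist on every network, with no further assumption on the payoffs.
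\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A55; 91A43; 91A15; 60G40; 05C20.

\noindent{\bf Keywords}: Dynkin game; Network game; Nash equilibrium point; Pure strategy; Kernel; Regret.

\section{Introduction}

In the game of Dynkin (1969), two opponents watch the same random sequence and each decides when to interrupt it. With randomized stopping times and integrable payoffs, the zero-sum game has a value (Rosenberg et al.\ 2001) and the two-player nonzero-sum game has $\eps$-equilibria (Shmaya and Solan 2004).

For $N$ players, let $X^{i,I}_t$ be the payoff of player $i$ when the coalition $I$ stops first, at date $t$. Hamad\`ene, Hassani and Morlais (2022) obtained $\eps$-equilibria in \emph{pure} stopping times under the assumption
\begin{equation}\label{HHM}
X^{i,\{i,j\}}_t\le X^{i,\{j\}}_t .
\end{equation}
Their result follows one of Hamad\`ene and Hassani (2014), who found exact equilibria under an additional condition at infinity. They ask how one can dispense with (\ref{HHM}). For randomized strategies there has been much recent progress. Simon et al.\ (2026) treat conditionally atomless filtrations, and also three players with any filtration. Otte and Moustakas have settled the case of constant payoffs (see the account in Cardozo 2026). The preprint arXiv:2612.40161 deals with general games in which all actions are publicly observed.

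In the stopping games just mentioned, the first stop ends the game for everybody. Yet an exit often has only local effects. Suppose that each firm runs a project which needs its own input and those of a few suppliers, and that each firm chooses when to withdraw its input. A project then ends with the first withdrawal that concerns it, and the other projects go on.

This leads to the following game. Each player $i$ has a set $\cN_i$ of neighbours, and the relation need not be symmetric. Given stopping times $\tau_1,\dots,\tau_N$, she receives $X^{i,I_i}_{R_i}$, where $R_i$ is the smallest of the $\tau_j$, $j\in\cN_i\cup\{i\}$, and $I_i$ is the set of those $j$ which attain it. This is the graphical version of a Dynkin game, in the sense of Kearns et al.\ (2001). The usual game is the case of the complete network. For payoffs dominated by an integrable random variable, we prove three results on $\eps$-Nash equilibrium points ($\eps$-{\bf NEP}), for every $\eps>0$.

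\medskip
\noindent(i) If every one-period game has a pure equilibrium, whatever the continuation payoffs, then there is an $\eps$-{\bf NEP} in pure stopping times. The network and the filtration are arbitrary (Theorem \ref{pure}).

\noindent(ii) If the filtration is conditionally atomless, then there is an $\eps$-{\bf NEP} in randomized stopping times. The network and the payoffs are arbitrary (Theorem \ref{mixed}).

\noindent(iii) The network form of (\ref{HHM}) guarantees a pure $\eps$-{\bf NEP} if and only if the network is kernel-perfect (Theorem \ref{kernel}). All undirected networks, and all networks without odd directed cycles, are of this kind.

\medskip
On the complete network, (iii) gives the theorem of Hamad\`ene et al.\ (2022), and (ii) gives the main theorem of Simon et al.\ (2026) by a different proof. We leave open the existence of randomized $\eps$-equilibria on a general network when the hypotheses of (i) and (ii) both fail.

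The difficulty lies in the infinite horizon. In the usual game, what a player plans to do after the first stop is never carried out, so it can serve as a threat. On a network the same plan is carried out and affects other players. Moreover, a stopping time cannot react to a deviation, so the punishments used in games with observed actions are not available. Finally, the scheme of Hamad\`ene et al.\ (2022) only moves stopping times earlier, whereas on a directed network a player may have to postpone hers.

We study instead the smallest achievable value $D$ of the largest regret in the distant future. If $D>0$, a convexity argument shows that, within a minimal set of players who cannot all be satisfied, \emph{every} player has regret exactly $D$ at a minimizer. It then suffices to lower the regret of a single player without raising the others above $D$. The proof is not constructive.

Several ingredients have antecedents. Using the filtration as a public lottery is the idea of Simon et al.\ (2026). Stops of small probability by one player at a time come from Solan and Vieille (2001) and Solan and Solan (2020). Prescribed and best-reply payoffs are also tracked together in Cardozo (2026). The relation between independent sets, kernels and equilibria of \emph{static} network games is known (Bramoull\'e and Kranton 2007; Deligkas et al.\ 2025).

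Section 2 gives the model and the hypotheses. Section 3 studies the minimal regret. Sections 4 and 5 treat pure and randomized strategies. Section 6 identifies the networks on which (\ref{HHM}) suffices and ends with an example.

\section{The model and the hypotheses}

Let $(\Omega,\cF,\bp)$ carry a filtration $(\cF_t)_{t\in\N}$, where $\N=\{0,1,\dots\}$ and $\cF=\bigvee_t\cF_t$. We write $\E_\sigma$ and $\bp_\sigma$ for conditioning on $\cF_\sigma$. The set of players is $\cJ=\{1,\dots,N\}$. A \emph{network} is a family of sets $\cN_i\subseteq\cJ\setminus\{i\}$, and we put $\bN_i=\cN_i\cup\{i\}$.

For each $i$ we are given adapted processes $(X^{i,I}_t)_{t\in\N}$, $\emptyset\ne I\subseteq\bN_i$, and a random variable $X^i_\infty$. \emph{Throughout, all of them are bounded in absolute value by one integrable random variable $M$.} For times $\tau_1,\dots,\tau_N$ in $\N\cup\{\infty\}$, the payoff of player $i$ is
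\[
J_i=X^{i,I_i}_{R_i}1_{\{R_i<\infty\}}+X^i_\infty1_{\{R_i=\infty\}},\qquad
R_i=\min_{j\in\bN_i}\tau_j,\quad I_i=\{j\in\bN_i:\tau_j=R_i\}.
\]
Thus $\tau_j$ counts for the other players even when the payoff of $j$ is already settled. We set
\[
L^i_t=X^{i,\{i\}}_t,\qquad c_i=\limsup_{t\to\infty}L^i_t .
\]

A \emph{strategy} of player $j$ is an adapted process $x^j$ with values in $[0,1]$. If she has not stopped before $t$, she stops at $t$ with probability $x^j_t$, using private coins which are independent of each other, of those of the other players, and of $\cF$. A strategy is \emph{pure} if its values are $0$ and $1$. It then amounts to the stopping time $\inf\{t:x^j_t=1\}$.

\begin{defn}
A profile $x=(x^1,\dots,x^N)$ is an $\eps$-{\bf NEP} if no player $i$ can increase $\E[J_i]$ by more than $\eps$ by changing to another strategy, pure or not.
\end{defn}

For $v\in\R^N$, the \emph{one-period game} $G_t(v)$ is the game in which each player stops or continues, and player $i$ receives
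\[
g^i_t(S,v_i)=X_t^{i,S\cap\bN_i}\ \text{ if }S\cap\bN_i\neq\emptyset,\qquad g^i_t(S,v_i)=v_i\ \text{ otherwise},
\]
where $S$ is the set of players who stop. We extend $g^i_t(\cdot,v_i)$ multilinearly to $[0,1]^N$. The following two hypotheses are used separately.

\begin{assum}[\bf S]
For every $t$, almost surely, $G_t(v)$ has a pure Nash equilibrium for every $v\in\R^N$.
\end{assum}

\begin{assum}[\bf R]
Almost surely $\limsup_t\kappa_t>0$, where $\kappa_t=\esssup_{A\in\cF}\min\{\bp_t(A),\bp_t(A^c)\}$.
\end{assum}

\begin{rem}\label{rem}
(i) Assumption (S) is the weakest condition on the payoffs of a single date that can guarantee pure $\eps$-equilibria. Suppose that a deterministic game $G_0(v)$ has no pure equilibrium, and let all later payoffs of each player $i$, including $X^i_\infty$, equal $v_i$. With the trivial filtration there is then no pure $\eps$-{\bf NEP} for small $\eps$.

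(ii) Assumption (R) says that the future never becomes predictable. If the filtration is conditionally atomless, then for each $t$ there is a uniform random variable independent of $\cF_t$ (Simon et al.\ 2026, Lemma 2.10). Hence $\kappa_t=1/2$ and (R) holds. It also holds for the filtration of any nondegenerate random walk.

(iii) We may and do assume that \emph{all payoffs lie in $[-1,1]$} in Sections 3--5. Indeed, truncation at $\pm k$ changes every expected payoff by at most $\E[(M-k)^+]$, and we can then rescale. Truncation also preserves (S). To see this, given $v$, choose $v'$ so that $L^i_t-v'_i$ has the same sign as the truncated $L^i_t$ minus $v_i$. A pure equilibrium of the original game at $v'$ is then one of the truncated game at $v$.
\end{rem}

We shall often use the following facts. The first is classical (Blackwell and Dubins 1962).

\begin{lem}\label{hunt}
(i) If $(Y_n)$ is a uniformly bounded sequence of random variables and $\sigma_n\ge n$ are finite stopping times, then almost surely
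\[
\liminf_n Y_n\le\liminf_n\E_{\sigma_n}[Y_n]\le\limsup_n\E_{\sigma_n}[Y_n]\le\limsup_nY_n .
\]
(ii) If $(Y_t)$ is bounded and adapted, there are bounded stopping times $\tau_n\ge n$ such that $Y_{\tau_n}\to\limsup_tY_t$ almost surely.
\end{lem}

\begin{proof}
For $n\ge k$ we have $\E_{\sigma_n}[Y_n]\le\E_{\sigma_n}[\sup_{m\ge k}Y_m]$, which tends to $\sup_{m\ge k}Y_m$ by martingale convergence. Let $k\to\infty$, and apply the same argument to $-Y_n$. For (ii), the first $t\ge n$ with $Y_t\ge\E_t[\limsup_sY_s]-2^{-n}$ is almost surely finite. Cap it at a constant which it exceeds with probability at most $2^{-n}$, and use the Borel--Cantelli lemma.
\end{proof}

We fix bounded stopping times $\tau^i_n\ge n$ with $L^i_{\tau^i_n}\to c_i$, and integers $T_n>\max_i\tau^i_n$.

\section{The minimal regret and its properties}

This section covers two settings at once. In the \emph{pure setting}, (S) holds and the admissible profiles are the pure ones. In the \emph{randomized setting}, (R) holds and all profiles are admissible. In both, $G_t(v)$ has an admissible equilibrium, which can be chosen as a Borel function of $v$ and of the payoffs at date $t$.

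Let $u^i_t(x)$ be the expected payoff of player $i$, given $\cF_t$, when play begins at date $t$ and the $x_s$, $s<t$, are ignored. Her best-reply payoff and her \emph{regret} are
\[
b^i_t(x)=\esssup_y u^i_t(y,x^{-i}),\qquad \rho^i_t(x)=b^i_t(x)-u^i_t(x)\in[0,2],
\]
where $y$ runs over all strategies. These quantities depend only on the strategies of the players in $\bN_i$. Dynamic programming therefore gives
\begin{equation}\label{dp}
u^i_t=g^i_t(x_t,\E_t[u^i_{t+1}]),\qquad b^i_t=\max_{a\in\{0,1\}}g^i_t\big((a,x_t^{-i}),\E_t[b^i_{t+1}]\big).
\end{equation}
For finite stopping times $\sigma\le\tau$, put
\[
\Pi^i_{\sigma,\tau}=\prod_{\sigma\le t<\tau}\ \prod_{k\in\cN_i}(1-x^k_t),\qquad q^i_{\sigma,\tau}=\E_\sigma[1-\Pi^i_{\sigma,\tau}],
\]
and define $\bar q^{\,i}_{\sigma,\tau}$ in the same way with $\bN_i$ in place of $\cN_i$. If no neighbour stops in $[\sigma,\tau)$, player $i$ either stops alone or reaches $\tau$. Hence
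\begin{equation}\label{wait}
b^i_\sigma\le\E_\sigma\Big[\big(\sup_{t\ge\sigma}L^i_t\big)\vee b^i_\tau\Big]+2q^i_{\sigma,\tau},\qquad
\big|u^i_\sigma-\E_\sigma[u^i_\tau]\big|\le2\bar q^{\,i}_{\sigma,\tau}.
\end{equation}

To \emph{complete} a profile from a date $T$ is to replace $x_t$, for $t=T-1,\dots,0$ in turn, by an admissible equilibrium of $G_t(\E_t[u_{t+1}])$. By (\ref{dp}) and backward induction, the completed profile satisfies, for $t\le T$,
\begin{equation}\label{back}
\rho^i_t\le\E_t[\Pi^i_{t,T}\,\rho^i_T],\qquad u^i_t(x)\ge u^i_t(y,x^{-i})\ \text{ whenever $y=x^i$ from date $T$ on}.
\end{equation}

For $U\subseteq\cJ$ and $r\in\R^U$ define
\[
d_t(r)=\essinf_{x\text{ admissible}}\ \max_{i\in U}\,(\rho^i_t(x)-r_i)^+,
\]
with $\max\emptyset=0$. Profiles can be pasted along countable $\cF_t$-measurable partitions. So for every $\delta>0$ some profile is \emph{$\delta$-optimal}, that is, almost surely within $\delta$ of the essential infimum. By (\ref{back}), $(d_t(r))_t$ is a bounded submartingale. We denote its limit by $d(r)$. These functions are $1$-Lipschitz in $r$ for the supremum norm $|\cdot|$. We choose versions for rational $r$ and extend them by continuity. Put $D^U=d(0)$.

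If $D^\cJ=0$ almost surely, then $d_0(0)=0$ for $U=\cJ$, and an $\eps$-optimal profile is an admissible $\eps$-{\bf NEP}. \emph{Until the end of Section 5 we suppose that this is not the case.} We fix a set $U$, minimal for inclusion, such that $\bp(D^U>0)>0$, and we write $D=D^U$.

\begin{lem}\label{noise}
Almost surely on $\{D>0\}$, $\limsup_t\kappa_t>0$.
\end{lem}

\begin{proof}
Only the pure setting needs a proof, and there we show that $d_t(0)\le4\kappa_t$. Let $0$ denote the profile in which nobody stops, and let $x$ be its completion from $T>t$. Fix $i$ and put $q=q^i_{t,T}$. By (\ref{back}), $\rho^i_t(x)\le2(1-q)$.

Every strategy $y$ satisfies $|u^i_t(y,x^{-i})-u^i_t(y,0)|\le2q$. Choose $y$ with $u^i_t(y,0)\ge b^i_t(0)-\delta$, and let $y^T$ equal $y$ before $T$ and $0$ from $T$ on. The second part of (\ref{back}) gives
\[
\rho^i_t(x)\le4q+\delta+|u^i_t(y,0)-u^i_t(y^T,0)|.
\]
The last term tends to $0$ as $T\to\infty$. Since $x$ is pure, $q$ is the conditional probability of an event of $\cF$, so $\min\{q,1-q\}\le\kappa_t$. Combine the two bounds, and let $T\to\infty$ and then $\delta\to0$.
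\end{proof}

Every event of $\cF$ can be approximated by events of $\bigcup_s\cF_s$. Hence the essential supremum defining $\kappa_t$ is a supremum over a countable family in $\bigcup_s\cF_s$. For almost every $\omega\in\{D>0\}$, there are therefore dates $t_n\to\infty$ and events $A_n$ in these families such that
\begin{equation}\label{coin}
\bp_{t_n}(A_n)(\omega)\longrightarrow\theta\in(0,1).
\end{equation}
Note that a closed set which is stable under $(r,r')\mapsto\theta r+(1-\theta)r'$ is convex. Otherwise it would miss an open segment while containing its two endpoints.

\begin{lem}\label{balance}
Almost surely on $\{D>0\}$ the following holds. If $d(r)=0$ and $r_i\le D$ for all $i\in U$, then $r_i=D$ for all $i\in U$.
\end{lem}

\begin{proof}
Let $r,r'$ be rational, $s>t$ and $A\in\cF_s$. From date $s$, use a $\delta$-optimal profile for $d_s(r)$ on $A$ and one for $d_s(r')$ on $A^c$. Complete this profile from $s$. By (\ref{back}) and the submartingale property, letting $\delta\to0$,
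\[
d_t\big(\bp_t(A)\,r+\bp_t(A^c)\,r'\big)\le\E_t[d(r)+d(r')].
\]
Along (\ref{coin}) this gives $d(\theta r+(1-\theta)r')\le d(r)+d(r')$, first for rational and then for all $r,r'$. Thus $\{r:d(r)=0\}$ is convex.

Let $e_j$ be the $j$-th unit vector. Regrets are at most $2$, so $d(2e_j)=D^{U\setminus\{j\}}$, which vanishes by minimality of $U$. Let $r$ be as in the statement and suppose that $r_j<D$. For small $\lambda>0$, all coordinates of $r'=(1-\lambda)r+2\lambda e_j$ are smaller than $D$, and $d(r')=0$. Then $D=d(0)\le d(r')+\max_i(r'_i)^+<D$, which is absurd.
\end{proof}

We next record payoffs as well as regrets. For $z=(\alpha,\beta)\in\R^U\times\R^U$, put $z_i=(\alpha_i,\beta_i)$, $r(z)=\beta-\alpha$ and
\[
\Delta_t(z)=\essinf_{x\text{ admissible}}\ \max_{i\in U}\ \max\{\alpha_i-u^i_t(x),\ b^i_t(x)-\beta_i,\ 0\}.
\]
Again we take $1$-Lipschitz versions, and $\delta$-optimal profiles exist, also at finite stopping times. Define the random closed sets
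\[
K=\{z:\liminf_t\Delta_t(z)=0\},\qquad K^+=\{z\in K:\ |z|\le1,\ \beta_i\ge c_i\text{ for all }i\in U\}.
\]
The set $K$ is stable under lowering $\alpha$ and raising $\beta$. Since $d_t(r(z))\le2\Delta_t(z)$, every $z\in K$ satisfies $d(r(z))=0$. It also satisfies $r(z)\ge0$, and hence $|r(z)|\ge D$.

Given countably many admissible profiles, almost surely every limit point of their vectors $(u^i_t,b^i_t)_{i\in U}$, along any sequence of these profiles and any dates $t\to\infty$, belongs to $K$. Indeed, the inequality defining $\Delta_t(z)$ holds outside one null set for all these profiles, all $t$ and all $z$. Only countably many profiles are used below.

\begin{lem}\label{quiet}
Almost surely, $\Delta_t(z)\to0$ for every $z\in K$ with $\beta\ge c$.
\end{lem}

\begin{proof}
Let $z$ be rational. By Lemma \ref{hunt}-(ii), there are stopping times $\tau_n\ge n$ with $\Delta_{\tau_n}(z)\to\liminf_t\Delta_t(z)$. Let nobody stop in $[n,\tau_n)$, and then use a $2^{-n}$-optimal profile for $\Delta_{\tau_n}(z)$. By (\ref{wait}) and Lemma \ref{hunt}-(i),
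\[
\limsup_n\Delta_n(z)\le\liminf_t\Delta_t(z)+\max_{i\in U}(c_i-\beta_i)^+ .
\]
This inequality extends to all $z$ by continuity.
\end{proof}

\begin{lem}\label{star}
Almost surely on $\{D>0\}$, there is $z^*=(\alpha^*,\beta^*)\in K^+$ with $r_i(z^*)=D$ and $\beta^*_i\ge c_i+D$ for all $i\in U$.
\end{lem}

\begin{proof}
Complete from $T_n$ a $2^{-n}$-optimal profile for $d_{T_n}(0)$, and put $q^i_n=q^i_{n,T_n}$. Apply (\ref{back}), with the deviation which stops at $\tau^i_n$. For $i\in U$ this gives
\[
\rho^i_n\le(1-q^i_n)\,d_n(0)+\E_n\big[|d_{T_n}(0)-d_n(0)|\big]+2^{-n},\qquad u^i_n\ge\E_n[L^i_{\tau^i_n}]-2q^i_n .
\]
Fix $\omega$ and let $(\alpha^*,\beta^*,q)$ be a limit point of $(u_n,b_n,q_n)$. Then $z^*\in K$. By Lemma \ref{hunt}-(i), $r_i(z^*)\le(1-q^i)D$ and $\alpha^*_i\ge c_i-2q^i$. Lemma \ref{balance} forces $r_i(z^*)=D$ and $q^i=0$.
\end{proof}

\begin{defn}\label{safedef}
Fix $\omega$ and $\eta\ge0$. A player $j\in U$ is \emph{$\eta$-safe} if there are a set $C_j$ with $j\in C_j\subseteq U$ and a map $\Psi_j:K^+\to K^+$ such that, for all $z=(\alpha,\beta)\in K^+$,
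\[
(\Psi_jz)_i=z_i\ \ (i\notin C_j),\qquad r_i(\Psi_jz)\le\eta\ \ (i\in C_j\setminus\{j\}),\qquad r_j(\Psi_jz)\le\beta_j-c_j+\eta .
\]
\end{defn}

\begin{lem}\label{allsafe}
Almost surely, for every $\eta\ge0$, if all players of $U$ are $\eta$-safe then $D\le\eta$.
\end{lem}

\begin{proof}
The profile $0$ shows that the point with coordinates $z_i=(X^i_\infty,X^i_\infty\vee c_i)$ lies in $K^+$. At this point, each $i$ satisfies $r_i\le\eta$ or $\beta_i=c_i$. If $r_j>\eta$, apply $\Psi_j$. This preserves the alternative and reduces the number of players with $r_i>\eta$. After at most $N$ steps we reach a point of $K$ with $|r|\le\eta$.
\end{proof}

\section{Existence of an $\eps$-Nash equilibrium point in pure strategies}

We work in the pure setting. The aim is to build stretches of play in which each player either stops with conditional probability close to one, or stops with conditional probability close to zero. The players affected by such a stretch then hardly depend on what follows it, with one possible exception, and the others pass through it undisturbed.

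\subsection{The backward rule and the plans}

Fix $j\in U$ and a rational $\eta>0$. The events $\Gamma_t=\{L^j_t\ge\E_t[c_j]-\eta\}$ occur infinitely often, almost surely. We use a backward rule with two \emph{modes}, $0$ and $1$. Given an $\cF_{t+1}$-measurable $V_{t+1}\in[-1,1]^N$, set
\[
v_i=\E_t[V^i_{t+1}]+\eta\quad(i\ne j),\qquad
v_j=\begin{cases}-2&\text{on $\Gamma_t$, in mode $1$},\\ \phantom{-}2&\text{otherwise.}\end{cases}
\]
If $L^i_t\le v_i$ for all $i\in U$, let $S_t=\emptyset$. Otherwise let $S_t$ be the first pure equilibrium of $G_t(v)$ in a fixed order. Finally put $V^i_t=g^i_t(S_t,\E_t[V^i_{t+1}])$. The following properties are immediate.

\begin{itemize}
\item[(P1)] At $S_t$, every $i\in U$ plays a best reply in $G_t(v)$.
\item[(P2)] If $S_t\ne\emptyset$, then $S_t$ meets $\bN_i$ for some $i\in U$. In mode $1$, $S_t\neq\emptyset$ on $\Gamma_t$.
\item[(P3)] If $S_t\cap\bN_j=\{j\}$, then the mode is $1$ and $\Gamma_t$ occurs.
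\item[(P4)] If $i\in U\setminus\{j\}$ and $S_t\cap\cN_i=\emptyset$, then $V^i_t\ge\E_t[V^i_{t+1}]+\eta1_{\{i\in S_t\}}$.
\end{itemize}

A \emph{word} is a finite sequence $w=((m_1,i_1),\dots,(m_k,i_k))$ of letters from $(\{0,1\}\times\cJ)\cup\{(0,*)\}$. To each word and each $n\ge1$ we attach a \emph{plan}. It consists of finite stopping times
\[
n\le\sigma_k<\sigma_{k-1}<\dots<\sigma_0,\qquad\sigma_k\text{ bounded},
\]
and an adapted process $(S_t,V_t)_{t\ge\sigma_k}$ which obeys the rule in mode $m_l$ on $[\sigma_l,\sigma_{l-1})$. For the empty word, take $\sigma_0=n$, $S_t=\emptyset$ and $V_t=0$.

Suppose that the plans of $w$ are defined, and let $m$ be a mode. Extend each plan to the dates $t<\sigma_k$ by the rule in mode $m$. Say that $i$ is \emph{available at $t$} if $t<\sigma_k$ and $i\in S_t$ in at least one of the extended plans. This is an event of $\cF_t$. Let $H(w,m)$ be the random set of players who are available at infinitely many dates. The $n$-th plan of the word $w$ followed by $(m,i)$ is defined through a time $\sigma_{k+1}$ and an index $\ell$.

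\begin{itemize}
\item If $i\in\cJ$, let $\nu$ be the first date $t\ge n$ at which $i$ is available. Choose an integer $h\ge n$ with $\bp(h<\nu<\infty)\le2^{-n}$, and put $\sigma_{k+1}=\nu\wedge h$. On $\{\nu\le h\}$, let $\ell$ be the least index of an extended plan which makes $i$ available at $\nu$. Elsewhere let $\ell=h+1$.
\item If $i=*$, put $\sigma_{k+1}=n$ and $\ell=T_n$.
\end{itemize}

From $\sigma_{k+1}$ on, the new plan follows the $\ell$-th extended plan of $w$, and it inherits the times $\sigma_k,\dots,\sigma_0$ of that plan. This defines a plan, because $\ell$ is $\cF_{\sigma_{k+1}}$-measurable and $\sigma_{k+1}<\sigma_k$. For each $\omega$ we have $\ell\to\infty$ as $n\to\infty$, since the time $\sigma_k$ of the $\ell$-th plan exceeds $n$.

Write $w|_l$ for the first $l$ letters of $w$, and $H_l=H(w|_{l-1},m_l)$. Call $w$ \emph{consistent at $\omega$} if, for each $l$, either $i_l\in H_l$, or $i_l=*$ and $H_l=\emptyset$. Almost surely on the event that $w$ is consistent, its $n$-th plan satisfies, for all large $n$ and all $1\le l\le k$,
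\begin{equation}\label{marks}
S_t\subseteq H_l\quad\text{for }\sigma_l\le t<\sigma_{l-1},\qquad\quad i_l\in S_{\sigma_l}\quad\text{if }i_l\ne*.
\end{equation}
For the last letter, the inclusion holds because players outside $H_k$ are not available at late dates, and the second assertion follows from the Borel--Cantelli lemma. For the earlier letters, (\ref{marks}) is inherited because $\ell\to\infty$.

\begin{lem}\label{word}
For almost every $\omega$ there are a consistent word $w$ of length $k$, an integer $k_0<k$ and a set $H\subseteq\cJ$ with the following properties.

(i) $H_l\subseteq H$ for $k_0<l\le k$, and each member of $H$ occurs more than $2/\eta$ times among $i_{k_0+1},\dots,i_k$.

(ii) The set $C=\{i\in U:\bN_i\cap H\ne\emptyset\}$ is not empty.

(iii) One of three cases occurs: {\rm(a)} $j\notin C$; {\rm(b)} $i_k\in\cN_j$; {\rm(c)} $H\cap\bN_j=\{j\}$ and $i_k=*$.
\end{lem}

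\begin{proof}
We build an infinite consistent word. Given its first $l-1$ letters $w'$, take $m_l=0$ if $H(w',0)\ne\emptyset$, and $m_l=1$ otherwise. In the second case $H_l\ne\emptyset$ by (P2), since at every date $t$ at which $\Gamma_t$ occurs, the extended plan of index $t+1$ makes someone available. Let $i_l$ be a member of $H_l$ who has been chosen least often so far.

Let $H$ be the set of players who belong to infinitely many $H_l$. Each $i\in H$ is chosen infinitely often. Indeed, if $i$ were chosen only $p$ times, then whenever $i\in H_l$ we would choose a player with at most $p$ earlier choices, and this can happen only finitely often. Take $k_0$ such that $H_l\subseteq H$ for all $l>k_0$. Then (i) holds for all large $k$. Property (ii) follows from (\ref{marks}) and (P2) at the time $\sigma_{k_0+1}$.

If $H\cap\bN_j=\emptyset$, we are in case (a). If $H$ meets $\cN_j$, we choose a large $k$ with $i_k\in\cN_j$. Otherwise $H\cap\bN_j=\{j\}$. Take a large $k$ with $i_k=j$. By (\ref{marks}) and (P3) we have $m_k=1$, so $H(w|_{k-1},0)=\emptyset$. Replacing the $k$-th letter by $(0,*)$ gives case (c).
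\end{proof}

\subsection{The effect of a plan on the regrets}

\begin{lem}\label{block}
For almost every $\omega$, with the notation of Lemma \ref{word}, the following holds. For each $z=(\alpha,\beta)\in K^+$ there is $z'\in K$ such that
\[
z'_i=z_i\quad(i\in U\setminus C),\qquad r_i(z')\le\eta\quad(i\in C\setminus\{j\}).
\]
Moreover, $r_j(z')=0$ in case {\rm(b)}. In case {\rm(c)}, $z'\in K^+$ and $r_j(z')\le\beta_j-c_j+\eta$.
\end{lem}

\begin{proof}
For every word $w$, every $k_0<k$ and every rational $\tilde z$, define pure profiles $x^n$ as follows. Write $\sigma=\sigma_k$ and $\tau=\sigma_{k_0}$ for the times of the $n$-th plan. On $[\sigma,\tau)$ the players of $S_t$ stop at $t$. From $\tau$ on, a $2^{-n}$-optimal profile for $\Delta_\tau(\tilde z)$ is used. There are countably many such sequences, so all the applications of Lemma \ref{hunt}-(i) below are valid outside one null set.

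Now fix $\omega$, take $w$ and $k_0$ from Lemma \ref{word}, and take $\tilde z$ with $|\tilde z-z|\le\delta$. By Lemma \ref{quiet}, $\limsup_n\Delta_\tau(\tilde z)\le\delta$. We estimate $u_\sigma(x^n)$ and $b_\sigma(x^n)$ as $n\to\infty$.

\smallskip
\emph{Players $i\in U\setminus C$.} By (\ref{marks}), for large $n$ no member of $\bN_i$ stops in $[\sigma,\tau)$. By Lemma \ref{hunt}-(i), $\bar q^{\,i}_{\sigma,\tau}\to0$. Since $\beta_i\ge c_i$, (\ref{wait}) yields
\begin{equation}\label{pass}
\liminf_nu^i_\sigma\ge\alpha_i-2\delta,\qquad\limsup_nb^i_\sigma\le\beta_i+2\delta .
\end{equation}

\emph{Players $i\in C\setminus\{j\}$.} Let $\zeta$ be the first date in $[\sigma,\tau)$ at which $S_t$ meets $\cN_i$, with $\zeta=\tau$ if there is none. Let $Y_n$ be the number of dates $t\in[\sigma,\zeta)$ with $i\in S_t$. By (P4) and optional sampling, $\E_\sigma[Y_n]\le2/\eta$.

Suppose that $H\cap\cN_i=\emptyset$. Then $i\in H$, and (\ref{marks}) gives $\zeta=\tau$ and $Y_n\ge Q:=\lfloor2/\eta\rfloor+1$ for large $n$. This contradicts Lemma \ref{hunt}-(i), applied to $Y_n\wedge Q$. Hence $H$ meets $\cN_i$. Therefore $\zeta<\tau$ for large $n$, and $\bp_\sigma(\zeta=\tau)\to0$.

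On $[\sigma,\tau)$ the processes $u^i$ and $V^i$ obey the same recursion. By (P1),
\[
\max_{a\in\{0,1\}}g^i_t\big((a,x_t^{n,-i}),\E_t[V^i_{t+1}]+\eta\big)\le V^i_t+\eta .
\]
At a date when a neighbour stops, $g^i_t$ does not depend on the continuation payoff. Comparing with (\ref{dp}) up to $\zeta$, we get
\[
|u^i_\sigma-V^i_\sigma|\le2\,\bp_\sigma(\zeta=\tau),\qquad b^i_\sigma\le V^i_\sigma+\eta+2\,\bp_\sigma(\zeta=\tau).
\]
Thus $\limsup_n\rho^i_\sigma\le\eta$.

\smallskip
\emph{Player $j$ in case} (b). For large $n$, a neighbour of $j$ stops at $\sigma$. The continuation is then irrelevant for $j$, and (P1) gives $\rho^j_\sigma=0$.

\smallskip
\emph{Case} (c). For large $n$, player $j$ stops in $[\sigma,\tau)$ and none of her neighbours does. By (P3), her payoff is $L^j_t$ for some $t\ge n$ at which $\Gamma_t$ occurs. Hence $\liminf_nu^j_\sigma\ge c_j-\eta$. Also $q^j_{\sigma,\tau}\to0$, so the second inequality of (\ref{pass}) holds for $j$.

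Furthermore $\sigma=n\le\tau^i_n<T_n\le\sigma_{k-1}$, and for large $n$ nobody stops in $[n,\sigma_{k-1})$. The deviation which stops at $\tau^i_n$ shows that $\liminf_nb^i_\sigma\ge c_i$ for every $i\in U$.

\smallskip
Take a limit point of $(u_\sigma,b_\sigma)$ as $n\to\infty$, and then a limit point of these as $\delta\to0$. The result lies in $K$. By (\ref{pass}), it remains in $K$ when its coordinates outside $C$ are replaced by those of $z$. This is the required $z'$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{pure}
Under Assumption {\rm(S)}, for every network, every filtration and every $\eps>0$, the game has an $\eps$-{\bf NEP} in pure stopping times.
\end{theorem}

\begin{proof}
Suppose not, and let $U$ and $D$ be as in Section 3. Fix $\omega\in\{D>0\}$ outside the null sets above, for all $j\in U$ and all rational $\eta>0$. Choose a rational $\eta\in(0,D)$.

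Suppose that case (a) or (b) occurs for some $j$, and apply Lemma \ref{block} to the point $z^*$ of Lemma \ref{star}. We obtain $z'\in K$ with $r_i(z')\le D$ for all $i\in U$, and $r_i(z')\le\eta<D$ on the nonempty set $C$. This contradicts Lemma \ref{balance}.

So case (c) occurs for every $j\in U$. By Lemma \ref{block}, every player of $U$ is then $\eta$-safe. Lemma \ref{allsafe} gives $D\le\eta$, again a contradiction.
\end{proof}

\section{Existence of an $\eps$-Nash equilibrium point in randomized strategies}

We now work in the randomized setting. Assumption (R) holds, and (S) is not assumed.

\begin{lem}\label{convex}
Almost surely on $\{D>0\}$, the set $K^+$ is convex.
\end{lem}

\begin{proof}
Put $f_t(z)=\sup_{s\ge t}\Delta_s(z)+\max_{i\in U}(\sup_{s\ge t}L^i_s-\beta_i)^+$. As $t\to\infty$, this decreases to a Lipschitz function $f(z)$, which vanishes on $K^+$ by Lemma \ref{quiet}.

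Let $z,z'$ be rational, $s>t$ and $A\in\cF_s$. Let nobody stop in $[t,s)$. From $s$ on, use a $\delta$-optimal profile for $\Delta_s(z)$ on $A$ and one for $\Delta_s(z')$ on $A^c$. By (\ref{wait}), letting $\delta\to0$,
\[
\Delta_t\big(\bp_t(A)\,z+\bp_t(A^c)\,z'\big)\le\E_t[f_t(z)+f_t(z')].
\]
Using (\ref{coin}) and Lemma \ref{hunt}-(i), we get $\liminf_t\Delta_t(\theta z+(1-\theta)z')\le f(z)+f(z')$. By continuity this holds for all $z,z'$. Since $K^+$ is closed, it is convex.
\end{proof}

From now on $\omega\in\{D>0\}$ is fixed outside a null set. For each $j\in U$, choose dates tending to infinity along which $L^j_t\to c_j$ and, for each $i\in U$ with $j\in\cN_i$, the payoff $X^{i,\{j\}}_t$ has a limit $\xi_{ij}$. For $p\in[0,1]$ define $\Phi_{j,p}(\alpha,\beta)=(\alpha',\beta')$ by
\[
\begin{aligned}
\alpha'_j&=(1-p)\alpha_j+pc_j,&\qquad\beta'_j&=\beta_j,\\
\alpha'_i&=(1-p)\alpha_i+p\xi_{ij},&\beta'_i&=c_i\vee\big((1-p)\beta_i+p\xi_{ij}\big)\qquad\text{if }j\in\cN_i,
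\end{aligned}
\]
the other coordinates being unchanged. This map describes a stop by $j$ with total probability $p$, spread over many dates.

\begin{lem}\label{phi}
$\Phi_{j,p}(K^+)\subseteq K^+$.
\end{lem}

\begin{proof}
For rational $\tilde z$ and rational $\delta\in[0,1]$, consider the profile in which only $j$ may stop at date $t$, with probability $\delta$, and which is $2^{-t}$-optimal for $\Delta_{t+1}(\tilde z)$ afterwards. By Lemma \ref{hunt}-(i), $\limsup_t\E_t[\Delta_{t+1}(\tilde z)]\le\limsup_t\Delta_t(\tilde z)$. A player $i$ with $j\in\cN_i$ gets at most $L^i_t+2\delta$ by stopping at $t$.

Let $z\in K$ with $\beta\ge c$. Apply (\ref{dp}) along the dates chosen for $j$, use Lemma \ref{quiet}, and let $\tilde z\to z$. We find that $K$ contains the point defined like $\Phi_{j,\delta}(z)$, but with $c_i+2\delta$ in place of $c_i$ in the formula for $\beta'_i$. Since $K$ is closed, this holds for all real $\delta\in[0,1]$.

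Let $z\in K^+$ and $p<1$, and repeat this step $m$ times, with $(1-\delta)^m=1-p$. The resulting $\alpha$ is that of $\Phi_{j,p}(z)$. For $j\in\cN_i$, put $\gamma_s=\xi_{ij}+(1-\delta)^s(\beta_i-\xi_{ij})$. We have
\[
(1-\delta)(c_i\vee\gamma_s)+\delta\xi_{ij}\le c_i\vee\gamma_{s+1},
\]
because $\gamma_s\ge c_i$ when $\xi_{ij}\ge c_i$, and $(1-\delta)c_i+\delta\xi_{ij}\le c_i$ otherwise. By induction, the coordinate $\beta_i$ after $s$ steps is at most $(c_i\vee\gamma_s)+2\delta$. Letting $m\to\infty$ gives $\Phi_{j,p}(z)\in K^+$. The case $p=1$ follows by closedness.
\end{proof}

Let $Z$ be the set of players of $U$ who are not $0$-safe. By Lemma \ref{allsafe}, $Z\neq\emptyset$. For $k\in U\setminus Z$, fix $C_k$ and $\Psi_k$ as in Definition \ref{safedef}.

\begin{lem}\label{unsafe}
Let $j\in Z$ and $z=(\alpha,\beta)\in K^+$. There are $l\in Z$ and $z'=(\alpha',\beta')\in K^+$ such that
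\[
\beta'_l=c_l,\qquad|r(z')|\le|r(z)|\vee(\beta_j-c_j).
\]
\end{lem}

\begin{proof}
Let $B=\{i\in U:j\in\cN_i,\ \xi_{ij}<c_i\}$. For $i\in B$, let $p_i\in[0,1)$ solve $(1-p_i)\beta_i+p_i\xi_{ij}=c_i$. We go through $B$ in increasing order of $p_i$ and keep a list $k_1,\dots,k_m$ of $0$-safe players, initially empty. A player who belongs to $C:=C_{k_1}\cup\dots\cup C_{k_m}$ is skipped. A $0$-safe player outside $C$ is appended to the list. At a player of $Z$ outside $C$, the procedure halts.

For the final list, put $\Psi=\Psi_{k_m}\circ\dots\circ\Psi_{k_1}$. This map leaves the coordinates outside $C$ unchanged. Suppose that it is applied to a point whose $\beta$-coordinate equals $c_{k_s}$ for each $k_s$. That coordinate is still $c_{k_s}$ when $\Psi_{k_s}$ acts, since $k_s$ lies in none of the earlier sets. Hence the image has $r_i=0$ for all $i\in C$.

Suppose that the procedure does not halt, so that $B\subseteq C$. Let $\hat z=(\hat\alpha,\hat\beta)$ be any point of $K^+$. At $\Phi_{j,1}(\hat z)$, each $i\in B$ has $\beta$-coordinate $c_i$, every other $i$ with $j\in\cN_i$ has $r_i=0$, and $r_j=\hat\beta_j-c_j$. Thus $\Psi\circ\Phi_{j,1}$, with the set $C\cup\{i\in U:j\in\bN_i\}$, shows that $j$ is $0$-safe. This is false.

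So the procedure halts at some $l\in Z\setminus C$. Put $p=p_l$ and $z'=\Psi(\Phi_{j,p}(z))$. Then $\beta'_l=c_l$. Since $p_{k_s}\le p$ for all $s$, we have $r_i(z')=0$ on $C$. Every $i\in B\setminus C$ has $p_i\ge p$. Therefore $r_i(z')=(1-p)r_i(z)$ for all $i\notin C$ with $j\in\cN_i$. If $j\notin C$, then $r_j(z')=(1-p)r_j(z)+p(\beta_j-c_j)$. The remaining coordinates are unchanged.
\end{proof}

\begin{theorem}\label{mixed}
Under Assumption {\rm(R)}, and in particular if the filtration is conditionally atomless, the game has an $\eps$-{\bf NEP} in randomized strategies for every network and every $\eps>0$.
\end{theorem}

\begin{proof}
Suppose not, and fix $\omega$ as above. Let $z^*$ be given by Lemma \ref{star} and put $\lambda=D/4\in(0,1/2]$. Start from $z^{(0)}=z^*$ and any $j_0\in Z$. Given $z^{(n)}$ and $j_n$, Lemma \ref{unsafe} provides a point $z'$ and a player $j_{n+1}\in Z$. Put
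\[
z^{(n+1)}=(1-\lambda)z'+\lambda z^*,
\]
which lies in $K^+$ by Lemma \ref{convex}. Since $D\le\beta^*_i-c_i\le2$, we have for $n\ge1$
\[
\beta^{(n)}_{j_n}-c_{j_n}\le D/2,\qquad\beta^{(n)}_i-c_i\ge\lambda D\quad(i\in U).
\]
As $|r(z^{(n)})|\ge D$, it follows that $|r(z^{(n+1)})|\le(1-\lambda)|r(z^{(n)})|+\lambda D$ for $n\ge1$. By compactness, there are $\bar z\in K^+$ and $l\in Z$ with
\[
|r(\bar z)|\le D,\qquad\bar\beta_l-c_l\le D/2,\qquad\bar\beta_i-c_i\ge\lambda D\quad(i\in U).
\]
Apply $\Phi_{l,p}$ to $\bar z$, with $p=\lambda D/2$. Whenever $l\in\cN_i$ we have $(1-p)\bar\beta_i+p\xi_{il}\ge c_i$, so no $r_i$ with $i\neq l$ increases. The new value of $r_l$ is at most $(1-p)D+pD/2<D$. By Lemma \ref{phi} the new point lies in $K$, which contradicts Lemma \ref{balance}.
\end{proof}

\section{Application and illustration}

\subsection{The networks on which Assumption (A) suffices}

A set of players is \emph{independent} if none of its members is a neighbour of another. A \emph{kernel} of $W\subseteq\cJ$ is an independent set $S\subseteq W$ which meets $\cN_i$ for every $i\in W\setminus S$. The network is \emph{kernel-perfect} if every $W$ has a kernel. Undirected networks are kernel-perfect, since a maximal independent subset of $W$ is a kernel. So are networks without directed cycles of odd length (Richardson 1953).

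\begin{assum}[\bf A]
$X^{i,I\cup\{i\}}_t\le X^{i,I}_t$ almost surely, for all $i$, all $t$ and all nonempty independent $I\subseteq\cN_i$.
\end{assum}

On the complete network the nonempty independent sets are the singletons, so (A) is exactly (\ref{HHM}).

\begin{theorem}\label{kernel}
For a network, the following are equivalent.

(i) It is kernel-perfect.

(ii) For every filtration, every game on it which satisfies {\rm(A)} has an $\eps$-{\bf NEP} in pure stopping times for every $\eps>0$.
\end{theorem}

\begin{proof}
Assume (i) and (A). Given $t$, $\omega$ and $v$, let $S$ be a kernel of $W=\{i:L^i_t>v_i\}$. A member of $S$ has no neighbour in $S$ and prefers to stop. A player outside $S$ with a neighbour in $S$ does not gain by stopping, by (A). Every other player lies outside $W$ and is content to continue. Thus (S) holds, and Theorem \ref{pure} gives (ii).

Conversely, let $W$ have no kernel. Take the trivial filtration, and let all payoffs after date $0$, including $X^i_\infty$, be $0$. At date $0$, a player who continues receives $0$. A player $i$ who stops receives $1$ if $i\in W$ and no neighbour stops, and $-1$ otherwise. Then (A) holds. In a pure $\eps$-{\bf NEP} with $\eps<1$, player $i$ stops at date $0$ if and only if $i\in W$ and no neighbour of $i$ does so. The set of these players would be a kernel of $W$.
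\end{proof}

\begin{rem}
On the complete network, (S) holds at $(t,\omega)$ if and only if either (\ref{HHM}) holds there for all $i\ne j$, or some coalition of at least two players is an equilibrium of $G_t(v)$. The latter property does not depend on $v$. If there is no such coalition, take $v_j$ very low and the other $v_i$ very high. The equilibrium must then be $\{j\}$, which gives (\ref{HHM}). So in the usual game, (\ref{HHM}) is already close to the exact one-period condition for pure strategies.
\end{rem}

\subsection{Why the horizon cannot simply be truncated}

Take two players, each a neighbour of the other. At each date, independently, it is the turn of player 1, of player 2, or of nobody, with probability $1/3$ each. A player who stops alone on her turn receives $1$, and any other stop gives her $-1$. A player receives $4$ if the other stops alone, and $X^1_\infty=X^2_\infty=0$. Assumption (A) holds.

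Complete the profile $0$ from any date $T\ge1$. At date $T-1$, the player whose turn it is stops. At earlier dates both expect $5/3>1$ from waiting, so nobody stops. With probability $1/3$ the game then never ends. Each player gains $1/3$ by planning to stop on her first turn from $T$ on, however large $T$ is.

The obstacle is that a neighbour stops with a probability far from both $0$ and $1$. Lemma \ref{noise} shows that, for pure profiles, this can matter only as long as the filtration keeps producing randomness. In that case the same randomness yields Lemma \ref{balance}, and the plans of Section 4 remove the intermediate probabilities.

\begin{thebibliography}{99}
\bibitem{BG} Approximate equilibria in multiplayer Blackwell games. Preprint, arXiv:2612.40161.
\bibitem{BD} Blackwell D, Dubins L (1962) Merging of opinions with increasing information. Ann Math Statist 33:882--886.
\bibitem{BK} Bramoull\'e Y, Kranton R (2007) Public goods in networks. J Econom Theory 135:478--494.
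\bibitem{Ca} Cardozo M (2026) Subgame perfect equilibria in finite quitting games. arXiv:2612.27767.
\bibitem{De} Deligkas A, Gutin G, Jones M, Neary PR, Yeo A (2025) Public goods games in directed networks with constraints on sharing. arXiv:2511.11475.
\bibitem{Dy} Dynkin EB (1969) Game variant of a problem on optimal stopping. Soviet Math Dokl 10:270--274.
\bibitem{HH} Hamad\`ene S, Hassani M (2014) The multi-player nonzero-sum Dynkin game in discrete time. Math Methods Oper Res 79:179--194.
\bibitem{HHMo} Hamad\`ene S, Hassani M, Morlais M-A (2022) $\eps$-Nash equilibria of a multi-player nonzero-sum Dynkin game in discrete time. arXiv:2201.03562.
\bibitem{KLS} Kearns M, Littman ML, Singh S (2001) Graphical models for game theory. Proc.\ 17th Conference on Uncertainty in Artificial Intelligence, 253--260.
\bibitem{Ri} Richardson M (1953) Solutions of irreflexive relations. Ann of Math 58:573--590.
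\bibitem{RSV} Rosenberg D, Solan E, Vieille N (2001) Stopping games with randomized strategies. Probab Theory Related Fields 119:433--451.
\bibitem{ShS} Shmaya E, Solan E (2004) Two-player nonzero-sum stopping games in discrete time. Ann Probab 32:2733--2764.
\bibitem{SST} Simon RS, Solan E, Tomkowicz G (2026) Multiplayer stopping games with a conditionally atomless filtration. arXiv:2611.07184.
\bibitem{SS} Solan E, Solan ON (2020) Quitting games and linear complementarity problems. Math Oper Res 45:434--454.
\bibitem{SV} Solan E, Vieille N (2001) Quitting games. Math Oper Res 26:265--285.
\end{thebibliography}

\end{document}
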